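# When Is a Spike Train Valuation a Likelihood in Disguise?

Claude

*Autonomous unpublished manuscript*

The quadratic valuation Q of a predicted firing rate is known not to be a log likelihood plus a function of the spike train. We ask whether some likelihood can nevertheless rank predictions exactly as Q does, on every spike train. For history-independent rates in $[a,b]$, with $0<a<b$, the answer depends on the recording length $T$. If $b\ge\sqrt2\,a$, such a likelihood exists if and only if $T\le 2a/(b^2-a^2)$, and it can be built from Bessel functions. For narrower ranges the same threshold is correct to within a factor of 35. We then classify the Bregman valuations of history-independent rates. On a compact range of positive rates, such a valuation ranks like a likelihood for some $T$ if and only if its inverse link solves a homogeneous second-order linear differential equation with constant coefficients. We also determine which ones do so for every $T$. If rates may approach zero or infinity, or may depend on spiking history, the log likelihood valuation L is the only Bregman valuation that remains.

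## 1 Introduction

Itskov, Curto, and Harris (2008) compared two ways of scoring a predicted intensity $\lambda$ against a spike train $s$, with spike times $s^1,\dots,s^{N_s}$ in $[0,T]$:

$$\mathrm L(\lambda,s)=\frac1T\Big(\sum_k\log\lambda(s^k)-\int_0^T\lambda\,dt\Big),\qquad \mathrm Q(\lambda,s)=\frac1T\Big(2\sum_k\lambda(s^k)-\int_0^T\lambda^2\,dt\Big).$$

The two behaved so similarly that the authors asked whether Q is a disguised likelihood, with $\lambda$ serving only as a parameter. They proved that no family of point processes has log likelihood $\mathrm Q(\lambda,s)+H(s)$, and concluded that Q has no simple probabilistic interpretation.

Fitting and model selection on a given spike train use only the order in which a valuation puts the predictions. That order survives any increasing transformation, even one that depends on the spike train. This leaves a natural question open: is there a family of point processes whose likelihood *ranks* predictions exactly as Q does?

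The closest earlier results concern additive identities. Wedderburn (1974) identified the quasi-likelihoods that are log likelihoods, and Banerjee, Merugu, Dhillon, and Ghosh (2005) matched regular Bregman divergences with regular exponential families. Polson, Sokolov, and Zantedeschi (2026) single out the logarithmic score by considering exponentiated score differences. Characterizations in the tradition of Gauss prescribe the maximizer of a likelihood within a location, scale, or similar family (Duerinckx, Ley, & Swan, 2014). Work on scoring point process forecasts concerns consistency (Brehmer et al., 2024). To our knowledge, the ranking question has not been studied.

We find that Q is a likelihood in this sense on short recordings and is not one on long recordings. For history-independent rates between 1 and 10 Hz, for example, the transition occurs at exactly $T=2/99$ s, or about 20 ms. Section 3 gives the threshold, which is exact when $b\ge\sqrt2\,a$. Section 4 treats all Bregman valuations. One consequence is that L and Q are the only power valuations that are ever likelihoods in disguise. None of the impossibility results assumes that the increasing transformations are smooth, or even continuous.

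## 2 Likelihoods in Disguise

**2.1 Definitions.** Fix a nondegenerate interval $I\subset(0,\infty)$ of allowed rates. Unless stated otherwise, a *prediction* is a step function $\lambda:[0,T]\to I$. Densities of point processes are taken with respect to the measure $ds$ that equals $dt_1\cdots dt_n/n!$ on trains with $n$ spikes (Daley & Vere-Jones, 2003).

Let $g:I\to\mathbb R$ be continuous and strictly increasing. We call $r=g^{-1}$ the *inverse link*, and let $\psi$ be a primitive of $r$. The associated *Bregman valuation* is

$$\mathcal V(\lambda,s)=\sum_{k}\theta(s^k)-\int_0^T\psi(\theta(t))\,dt,\qquad \theta=g\circ\lambda. \tag{2.1}$$

This is the point process form of the consistent scores for a mean (Savage, 1971). If the true rate is $\lambda_0$, the expected value is $\int(\lambda_0\theta-\psi(\theta))\,dt$, which is largest at $\lambda=\lambda_0$.

The choice $g=\log$ gives $T\,\mathrm L$, and $g(\lambda)=\lambda$ gives $T\,\mathrm Q/2$. Adding a constant to $\psi$, or composing $g$ with an increasing affine map, changes no rankings. We therefore say that $\mathcal V$ is *equivalent to* L if $r$ is an exponential $ce^{\alpha\theta}$.

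**Definition.** *The valuation $\mathcal V$ is a likelihood in disguise on $(I,T)$ if there are probability densities $f_\lambda$ on spike trains such that, for every spike train $s$ and all predictions $\lambda_1,\lambda_2$,*

$$f_{\lambda_1}(s)\ge f_{\lambda_2}(s)\iff \mathcal V(\lambda_1,s)\ge\mathcal V(\lambda_2,s).$$

Equivalently, $f_\lambda(s)=\Phi_s(\mathcal V(\lambda,s))$ with each $\Phi_s$ strictly increasing. Maximizing $\mathcal V$ over any model family is then maximum likelihood estimation. The property passes to subintervals of $I$.

**2.2 The Normalization Condition.** The difficulty is to give every $f_\lambda$ the same total mass. Let $\Theta$ be the interior of $g(I)$, and put

$$U=-T\psi(\Theta),\qquad X_n=\{ny+v:\ y\in\Theta,\ v\in U\}.$$

On trains with $n$ spikes, $\mathcal V$ takes values in the closure $\bar X_n$. For a sequence of functions $\varphi=(\varphi_n)_{n\ge0}$ and a probability measure $\nu$, define

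$$Z_\varphi(\nu,v)=\sum_{n\ge0}\int\varphi_n(\theta_1+\dots+\theta_n+v)\,d\nu(\theta_1)\cdots d\nu(\theta_n).$$

Write $\nu(h)=\int h\,d\nu$. If $\nu$ is the distribution of $\theta(t)$ for uniform $t$, then the function equal to $n!\,T^{-n}\varphi_n(\mathcal V(\lambda,s))$ on $n$-spike trains has integral $Z_\varphi(\nu,-T\nu(\psi))$.

The following lemma turns a signed solution of the normalization condition into a likelihood.

**Lemma 1.** *Let $I=[a,b]$. Let $\varphi_n$ be real analytic on $\mathbb R$, with $\sum_n(1+n)\max_{\bar X_n}(|\varphi_n|+|\varphi_n'|)<\infty$. Suppose that $Z_\varphi(\nu,-T\nu(\psi))=0$ for every $\nu$ on $g(I)$. Put*

$$\mu_n=\min_{\bar X_n}\varphi_n',\qquad M_0=\sum_n\mu_n,\qquad M_1=\sum_n n\mu_n .$$

*If $M_0>0$ and $M_1>0$, then $\mathcal V$ is a likelihood in disguise on $(I,T)$. The same holds if $M_0>0$, $M_1=0$, and no $\varphi_n'$ is constant.*

**Proof.** Let $e_n$ be $M_0$ times the Poisson probability of $n$ with mean $M_1/M_0$. Set $\hat\varphi_n(x)=\varphi_n(x)+(e_n-\mu_n)x$. These functions are strictly increasing; when $M_1=0$ this uses analyticity. The added terms change $Z$ by

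$$\sum_n(e_n-\mu_n)\big(n\,\nu(\theta)+v\big)=0.$$

The numbers $k_n=2^{-n}+\max_{\bar X_n}|\hat\varphi_n|$ are summable. Hence

$$f_\lambda(s)=\frac{n!}{T^n}\cdot\frac{\hat\varphi_n(\mathcal V(\lambda,s))+k_n}{\sum_jk_j},\qquad n=N_s,$$

is a positive probability density with the required ranking. □

This construction works for all measurable $\lambda$ with values in $[a,b]$. In the other direction, a disguise may use a different transformation for every spike train. In appendix A we show that these transformations can be averaged.

**Lemma 2.** *If $\mathcal V$ is a likelihood in disguise on $(I,T)$, then the functions*

$$\varphi_n(x)=\int_{N_s=n}\Phi_s(x)\,ds$$

*are finite, nonnegative, and strictly increasing on $X_n$. For all compact intervals $\Theta'\subset\Theta$ and $U'\subset U$,*

$$\sum_n\ \sup_{n\Theta'+U'}|\varphi_n|<\infty. \tag{2.2}$$

*For every $\nu$ with compact support in $\Theta$ that is either finitely supported or absolutely continuous,*

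$$Z_\varphi(\nu,-T\nu(\psi))=1. \tag{2.3}$$

**2.3 Normalization Determines the Inverse Link.** The relevant inverse links turn out to be the solutions of

$$r''=pr'+qr,\qquad p,q\in\mathbb R. \tag{2.4}$$

Such an $r$ extends to a solution on all of $\mathbb R$, and we always use this extension. Let $\chi$ be a primitive of $r'-pr$. Let $E$ solve equation 2.4 with $E(0)=0$ and $E'(0)=1$. For Q we have $p=q=0$, $\chi(\theta)=\theta$, and $E(u)=u$.

For any sequence $\varphi$, and with $(n)_k=n(n-1)\cdots(n-k+1)$, define

$$H_k(y,x)=T^{-k}\sum_{n\ge k}(n)_k\,\varphi_n^{(k)}\big((n-k)y+x\big),\qquad (y,x)\in\Theta\times X_k .$$

Derivatives are understood in the sense of distributions. In particular, $H_0(y,v)=Z_\varphi(\delta_y,v)$.

**Lemma 3.** *Suppose that $r$ solves equation 2.4, and normalize $\psi(0)=\chi(0)=0$. Let $P(\kappa)=\kappa^2-p\kappa-q$ and $w(\kappa)=r(0)+\chi'(0)/\kappa$. Define*

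$$\varphi^*_n(x)=\frac1{2\pi i}\oint\frac{(Tw)^n}{n!}\,e^{\kappa x-Tw}\,\frac{d\kappa}{P(\kappa)}, \tag{2.5}$$

*integrating over a circle about $0$ that encloses the roots of $P$. Then, for compactly supported $\nu$,*

$$Z_{\varphi^*}(\nu,v)=e^{T\nu(\chi)}E\big(v+T\nu(\psi)\big),\qquad H_1^*(y,x)=e^{T\chi(y)}\,r\big(x+T\psi(y)\big).$$

The proof is in appendix B. Other normalizations of $\psi$ and $\chi$ only translate and rescale $\varphi^*$.

Our main tool, proved in appendix C, says that every disguise shares these formulas.

**Lemma 4.** *Suppose that $r$ is not an exponential and that $\varphi$ has the properties listed in lemma 2. Then $r$ solves equation 2.4 for some $p,q$, and there is a constant $C>0$ such that*

$$H_0(y,v)=1+Ce^{T\chi(y)}E\big(v+T\psi(y)\big)\quad\text{on }\Theta\times U, \tag{2.6}$$

$$H_1(y,x)=Ce^{T\chi(y)}\,r\big(x+T\psi(y)\big)\quad\text{on }\Theta\times X_1. \tag{2.7}$$

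For constant predictions, normalization prescribes $H_0$ only on the curve $v=-T\psi(y)$. The lemma determines it on a whole rectangle, and this is what produces a threshold. Let $D\in(0,\infty]$ be the length of $U$. Because $H_1\ge0$ and $H_0$ increases with $v$, we obtain

$$r\ge0\ \text{ on }\ \Theta+(-D,D),\qquad E'\ge0\ \text{ on }\ (-D,D). \tag{2.8}$$

## 3 Q Is a Likelihood on Short Recordings

**Proposition 1.** *Let $0<a<b$ and $T^*=2a/(b^2-a^2)$.*

1. *If $T>T^*$, then* Q *is not a likelihood in disguise on $([a,b],T)$.*
2. *If $T\le T^*$ and $aT\le2$, then it is.*
3. *If $T\le T^*/35$, then it is.*

*In particular, if $b\ge\sqrt2\,a$, then* Q *is a likelihood in disguise if and only if $T\le T^*$.*

The last statement follows because $b\ge\sqrt2\,a$ means $aT^*\le2$. Part 3 shows that Q is a likelihood on arbitrarily long recordings if the range of rates is narrow enough.

**Proof of Part 1.** Here $r(\theta)=\theta$, $\Theta=(a,b)$, and $D=T(b^2-a^2)/2$. Equation 2.8 gives $a-D\ge0$. □

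**3.1 A Family of Identities.** For the constructions we allow a shift $g(\lambda)=\lambda-c$ with $c\ge0$, so that $\psi(\theta)=c\theta+\theta^2/2$. Let $\pi$ be a finitely supported distribution on the nonnegative integers with mean $cT$. Write $(\nabla\pi)_n=\pi_n-\pi_{n-1}$, with $\pi_{-1}=0$, and define

$$\varphi_n(x)=\sum_{k\ge0}\frac{(-T)^k\,(\nabla^k\pi)_n}{k!\,(k+1)!}\,x^{k+1}. \tag{3.1}$$

The sequence $\nabla^k\pi$ has $\ell^1$ norm at most $2^k$ and is supported on $n=O(1+k)$. On $\bar X_n$ we have $|x|=O(1+n)$. Thus the summability condition of lemma 1 holds, and the sums over $n$ and $k$ may be exchanged. We claim that

$$Z_\varphi(\nu,v)=e^{T\nu(\theta)}\big(v+T\nu(\psi)\big). \tag{3.2}$$

To see this, put $z=\nu(e^{\kappa\theta})$. The $k$th term of $Z_\varphi$ is $T^k/k!$ times the coefficient of $\kappa^{k+1}$ in $e^{\kappa v}(z-1)^k\sum_n\pi_nz^n$. That coefficient is

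$$\nu(\theta)^k\big(v+cT\nu(\theta)\big)+\tfrac k2\,\nu(\theta)^{k-1}\nu(\theta^2).$$

Summing over $k$ gives equation 3.2. It remains to choose $c$ and $\pi$ so that $M_0$ and $M_1$ have the signs required by lemma 1.

**3.2 The Bessel Likelihood.** Take $c=0$ and $\pi=\delta_0$. Then $\varphi_n'(x)=F_n(Tx)/n!$, where

$$F_n(\xi)=\sum_{j\ge0}\frac{(-1)^j\xi^{n+j}}{j!\,(n+j)!}=\xi^{n/2}J_n(2\sqrt\xi).$$

Equation 3.2 gives the following identity for every prediction $\lambda$:

$$\int T^{-N_s}\,F_{N_s+1}\!\big(\tfrac12T^2\,\mathrm Q(\lambda,s)\big)\,ds=0 .$$

Let $j_n$ be the first positive zero of the Bessel function $J_n$. We use the tabulated bounds

$$j_0>2.40,\quad j_1>3.83,\quad j_2>5.13,\quad j_3>6.38,\quad j_4>7.58$$

(Abramowitz & Stegun, 1964, table 9.5), and the inequality $j_n^2>(n+1)(n+5)$ (Lorch, 1993). Note that $F_n'=F_{n-1}$ for $n\ge1$, that $F_n>0$ on $(0,j_n^2/4)$, and that $F_0$ is positive and decreasing on $(-\infty,0]$.

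**Proof of Part 2.** By enlarging $b$, we may assume $T=T^*$. Put $m=aT\le2$ and $\bar m=bT=\sqrt{m^2+2m}$. As $x$ ranges over $\bar X_n$, the variable $Tx$ ranges over

$$\big[(n-1)m-m^2/2,\ \ n\bar m-m^2/2\big].$$

We first show that $F_n$ increases on this interval for every $n\ge1$.

For $n=1$, use $\bar m\le(2m+1)/\sqrt3$. The right endpoint is then at most $1/\sqrt3+2/3<j_0^2/4$.

For $n\ge2$, the left endpoint is nonnegative. The right endpoint increases with $m$ on $(0,2]$, so it is at most $2\sqrt2\,n-2$. It therefore suffices that $j_{n-1}^2>8\sqrt2\,n-8$. The tabulated bounds give this for $2\le n\le5$, and Lorch's inequality gives it for $n\ge6$.

Consequently $\mu_n=\varphi_n'(na+v_0)$ for $n\ge1$, where $v_0=-Tb^2/2$. Equation 3.2 with $\nu=\delta_y$ reads

$$\sum_n\varphi_n(ny+v)=e^{Ty}(v+Ty^2/2).$$

Differentiating in $y$ at $(a,v_0)$ gives

$$M_1=Te^m\big(a-T(b^2-a^2)/2\big)=0 .$$

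Differentiating in $v$ gives $\sum_n\varphi_n'(na+v_0)=e^m$. The minimum of $\varphi_0'$ is attained at the right endpoint, so

$$M_0=e^m-G(m),\qquad G(m)=\sum_{k\ge1}\frac{(m+m^2/2)^k-(m^2/2)^k}{(k!)^2}.$$

The power series $G$ has nonnegative coefficients and begins $m+m^2/4$. Its coefficients of $m^3,m^4,m^5$ are at least $1/4,\ 1/24,\ 1/48$. Let $S(m)=\sum_{k\le5}m^k/k!$. Then $(S-G)/m^2$ equals $m^{-2}+1/4$ minus a series with nonnegative coefficients, so it is decreasing. Since

$$G(2)=\sum_{k\ge1}\frac{4^k-2^k}{(k!)^2}<7.1<\frac{109}{15}=S(2),$$

we have $G<S<e^m$ on $(0,2]$. Thus $M_0>0$. No $F_n$ is constant, so lemma 1 applies. □

**3.3 Narrow Ranges of Rates.** When $aT$ is large, the Bessel functions oscillate on the relevant intervals. We remove the oscillation by choosing $\pi$ with small differences of all orders. The choice is a discrete version of the construction of bump functions by repeated convolution (Hörmander, 1983, section 1.3).

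**Proof of Part 3.** By part 2, we may assume $m=aT>2$. Take $c=a$.

Let $Y_j$, $j\ge1$, be independent and uniform on $\{0,\dots,\lceil m/j^2\rceil-1\}$. Only finitely many are nonzero. Their sum has mean $m_0\le\frac m2\sum j^{-2}<m$ and maximum $2m_0$. Add an independent variable with mean $m-m_0$ supported on two consecutive nonnegative integers, and let $\pi$ be the law of the total.

Then $\pi$ has mean $m$ and support in $[0,2m+1]$. Hence $\nabla^k\pi$ is supported on $n\le N_k:=5m/2+k$. Applying one difference to each of the first $k$ convolution factors gives

$$\frac{\|\nabla^k\pi\|_1}{(k!)^2}\le\prod_{j\le k}\frac2{\max(m,j^2)}\le\Big(\frac2{\max(m,k)}\Big)^k,$$

where we used $(k!)^2\ge k^k$.

Here $\bar X_n=[-D,\ n(b-a)]$, with $D\le a/35$ and $T(b-a)\le D/a\le1/35$. Thus $T|x|\le\max(m,n)/35$ on $\bar X_n$. For $n\le N_k$, this is at most $N_k/35\le\max(m,k)/10$. In the expansion

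$$\varphi_n'(x)=\pi_n+\sum_{k\ge1}\frac{(-Tx)^k(\nabla^k\pi)_n}{(k!)^2},$$

the maxima over $\bar X_n$ of the absolute value of the $k$th term therefore sum over $n$ to at most $5^{-k}$. It follows that

$$M_0\ge1-\sum_{k\ge1}5^{-k}>0,\qquad M_1\ge m-\sum_{k\ge1}N_k5^{-k}\ge m\Big(1-\sum_{k\ge1}\frac{5+k}{2}\,5^{-k}\Big)=\frac{7m}{32}>0 .$$

Lemma 1 completes the proof. □

## 4 Other Valuations

**4.1 Bounded Ranges of Rates.**

**Proposition 2.** *Let $\mathcal V$ be a Bregman valuation on $I=[a,b]$, where $0<a<b$.*

1. *$\mathcal V$ is a likelihood in disguise for some $T$ if and only if $r''=pr'+qr$ for some constants $p,q$. It is then one for all sufficiently small $T$.*
2. *$\mathcal V$ is a likelihood in disguise for arbitrarily large $T$ if and only if*
$$r(\theta)=c_1e^{\alpha\theta}+c_2e^{\beta\theta},\qquad \alpha>0\ge\beta,\quad c_1>0,\quad c_2\ge0. \tag{4.1}$$
*It is then one for every $T$.*

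The power valuations have $g(\lambda)=\lambda^\gamma/\gamma$, with $g=\log$ for $\gamma=0$. For $\gamma\ne0$, the function $r$ is proportional to $|\theta|^{1/\gamma}$, which solves equation 2.4 only when $\gamma=1$. Thus L and Q are the only power valuations that are ever likelihoods in disguise. Examples in part 2 include $g(\lambda)=\log(\lambda-c)$ for $0\le c<a$, and $g(\lambda)=\operatorname{arcosh}\lambda$ for $a>1$.

**Proof.** Valuations equivalent to L satisfy all the conditions, by the Poisson likelihood. Assume that $r$ is not an exponential.

*Part 1.* Necessity follows from lemmas 2 and 4. For sufficiency, use the sequence $\varphi^*$ of lemma 3. The contour and the function $w$ do not depend on $T$. By equations 2.5 and B.1, uniformly on the respective intervals $\bar X_n$ as $T\to0$,

$$(\varphi_0^*)'(x)=E'(x)+O(T),\qquad(\varphi_1^*)'(x)=Tr(x)+O(T^2),\qquad|(\varphi_n^*)'(x)|\le\frac{(KT)^n}{n!}\quad(n\ge2),$$

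for a constant $K$. The intervals $\bar X_0$ and $\bar X_1$ are within $O(T)$ of $\{0\}$ and $g(I)$. Hence $M_0=1+O(T)$ and $M_1=aT+O(T^2)$, and lemma 1 applies.

*Necessity in part 2.* Letting $T\to\infty$ in equation 2.8 shows that $r\ge0$ and $E'\ge0$ on $\mathbb R$. If $P$ had nonreal roots or a double root, the nonexponential solution $r$ would change sign. So $P$ has real roots $\alpha>\beta$, and $r=c_1e^{\alpha\theta}+c_2e^{\beta\theta}$ with $c_1,c_2\ge0$.

Since $(\alpha-\beta)E'(u)=\alpha e^{\alpha u}-\beta e^{\beta u}$ is nonnegative, we have $\alpha\ge0\ge\beta$. Since $r$ increases on $\Theta$, we also have $\alpha c_1>0$.

*Sufficiency when $\beta<0$.* Take $\psi=c_1e^{\alpha\theta}/\alpha+c_2e^{\beta\theta}/\beta$. Put $w_1=(\alpha-\beta)c_1/\alpha>0$ and $w_2=(\beta-\alpha)c_2/\beta\ge0$, and set

$$\varphi_n(x)=\frac{(Tw_1)^ne^{\alpha x}-(Tw_2)^ne^{\beta x}}{n!}.$$

Then $Z_\varphi$ is a difference of two exponentials whose exponents differ by $(\alpha-\beta)(v+T\nu(\psi))$. Every $\varphi_n'$ is positive, so lemma 1 applies.

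*Sufficiency when $\beta=0$.* Take $\psi=c_1e^{\alpha\theta}/\alpha+c_2\theta$, and put $d=\alpha c_2T>0$. For $0\le\eta\le1/2$, let

$$\gamma_n^\eta(x)=\frac1{2\pi i}\oint_{|\kappa|=1}\frac{(-d/\kappa)^n}{n!}\,e^{\kappa x+d/\kappa}\,\frac{d\kappa}{\kappa+\eta}.$$

By Cauchy's formula, $Z_{\gamma^\eta}$ is the value at $\kappa=-\eta$ of the entire function $\exp\{\kappa v-d\,\nu(e^{\kappa\theta}-1)/\kappa\}$. For $\eta>0$, the decreasing functions

$$\sigma_n^\eta(x)=\frac{(d/\eta)^n}{n!}\,e^{-\eta x-d/\eta}$$

have the same $Z$. Therefore

$$\varphi_n(x)=\frac{(Tc_1)^n}{n!}e^{\alpha x}-\sigma_n^\eta(x)+\gamma_n^\eta(x)-\gamma_n^0(x)$$

satisfies

$$Z_\varphi(\nu,v)=\exp\{\alpha v+Tc_1\nu(e^{\alpha\theta})\}-\exp\{-d\,\nu(\theta)\},$$

which vanishes at $v=-T\nu(\psi)$.

In lower bounds for $M_0$ and $M_1$, the first term of $\varphi_n$ contributes fixed positive amounts and $-\sigma_n^\eta$ contributes nonnegative amounts. The difference $\gamma_n^\eta-\gamma_n^0$ contributes $O(\eta)$. Lemma 1 applies for small $\eta$. □

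**4.2 When Only L Remains.** The exceptional valuations disappear as soon as the class of predictions is enlarged in any of three ways.

**Proposition 3.** *Let $\mathcal V$ be a Bregman valuation on $I$, and fix $T>0$. In each of the following cases, $\mathcal V$ is a likelihood in disguise if and only if it is equivalent to* L:

1. *$\sup I=\infty$.*
2. *$\inf I=0$.*
3. *$I$ is arbitrary, and the predictions in the definition are all conditional intensities $\lambda(t;H_t)$, depending on the spiking history $H_t$, that take finitely many values in $I$.*

Itskov et al. (2008) proposed Q partly because a single spike at a time of very low predicted rate can dominate L. Case 2 shows that this sensitivity is unavoidable for a Bregman valuation that ranks like a likelihood at all low rates.

**Proof.** In each case $e^{T\,\mathrm L(\lambda,s)}$ is a probability density. Conversely, suppose that $\mathcal V$ is a likelihood in disguise and $r$ is not an exponential. Lemma 4 applies. Moreover, $\chi$ is not constant on any interval, since otherwise $r'=pr$.

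*Case 1.* The function $r$ is finite on $\mathbb R$ and unbounded on $\Theta$. So $\Theta$ is unbounded above, $U$ is unbounded below, and $D=\infty$. By equation 2.8, $E$ has a limit $E(-\infty)\in[-\infty,0)$.

As $v\to-\infty$, dominated convergence gives $H_0(y,v)\to\sum_n\varphi_n(-\infty)$. This limit is finite and independent of $y$. By equation 2.6 it equals $1+Ce^{T\chi(y)}E(-\infty)$, a contradiction.

*Case 2.* Suppose that $\Theta$ has a finite left endpoint $\theta_0$. Then $r(\theta_0)=0$, and equation 2.8 forces $r'(\theta_0)=0$. This gives $r\equiv0$, which is impossible.

So $\Theta$ is unbounded below, and $r$ is a positive nonexponential solution tending to $0$ at $-\infty$. The roots of $P$ must then be real, with $0<\beta\le\alpha$. The leading term of $r$ at $-\infty$ is a nonzero multiple of $e^{\beta\theta}$ if $\beta<\alpha$, and of $\theta e^{\alpha\theta}$ if $\beta=\alpha$. Normalize $\psi(-\infty)=\chi(-\infty)=0$, so that $\chi=r-(\alpha+\beta)\psi$.

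Test $H_1(y,x)-T^{-1}\varphi_1'(x)$ in the variable $x$ against a nonnegative test function $\zeta$. The result is a nonnegative function of $y$. For $y_0\in\Theta$, its integral over $(-\infty,y_0)$ is at most

$$\frac2T\int\zeta(x)\sum_{n\ge2}\varphi_n\big((n-1)y_0+x\big)\,dx<\infty .$$

By equation 2.7 this function has a limit as $y\to-\infty$, and the limit must be zero. Thus $T^{-1}\varphi_1'=Cr$, and

$$e^{T\chi(y)}\,r\big(x+T\psi(y)\big)\ge r(x)\qquad\text{on }\Theta\times X_1 .$$

Letting $x\to-\infty$ gives $\chi+\beta\psi\ge0$, that is, $\psi'\ge\alpha\psi$. Hence $\psi(\theta)=O(e^{\alpha\theta})$ at $-\infty$. This contradicts the form of the leading term of $r$.

*Case 3.* Put $\tau=T/2$ and fix $y\in\Theta$. Consider predictions equal to $r(y)$ on the first half of the recording. On the second half they equal a step function $\lambda$ if the first half was silent, and a fixed constant otherwise.

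On trains with a spike in the first half, the valuation does not depend on $\lambda$, so neither does the density. The remaining trains therefore have a total probability $K(y)$ that is independent of $\lambda$. It is positive, by strict monotonicity at the empty train.

After division by $K(y)$, these densities form a disguise on a recording of length $\tau$. Its averaged functions are $\varphi_n(x-\tau\psi(y))/K(y)$, for one sequence $\varphi$ independent of $y$. Equation 2.6 gives constants $C(y)>0$ such that

$$\sum_n\varphi_n\big(nz+v-\tau\psi(y)\big)=K(y)+C(y)\,e^{\tau\chi(z)}E\big(v+\tau\psi(z)\big)$$

for $z\in\Theta$ and $v\in-\tau\psi(\Theta)$.

Choose $y_1\ne y_2$ close together, and put $u=\tau(\psi(y_1)-\psi(y_2))$, so that $E(u)\ne0$. The left side is the same for $(y,v)=(y_2,-\tau\psi(z))$ and $(y_1,u-\tau\psi(z))$. Thus

$$K(y_2)=K(y_1)+C(y_1)e^{\tau\chi(z)}E(u)$$

for all $z$ in an interval. This makes $\chi$ constant there, a contradiction. □

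## 5 Conclusion

Although no additive correction turns Q into a log likelihood, a likelihood can rank history-independent predictions in $[a,b]$ exactly as Q does. For $b\ge\sqrt2\,a$, this is possible precisely up to the recording length $2a/(b^2-a^2)$. For narrower ranges we have located the threshold only within a factor of 35, and we do not know whether the same formula is exact.

In these likelihoods $\lambda$ is a parameter of the process and is not its conditional intensity. The agreement also concerns one recording at a time. Multiplying the likelihoods of several trials need not reproduce the ranking given by the sum of their Q values.

Among Bregman valuations on bounded ranges, the phenomenon is governed by one differential equation, whose solutions include the inverse links of both L and Q. Once rates can approach zero or infinity, or depend on spiking history, only L remains. In those settings the distinction drawn by Itskov et al. (2008) holds against every increasing transformation and for every other Bregman valuation.

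## Appendix A: A Disguise Can Be Averaged over Spike Times

**Proof of Lemma 2.** Let $x=ny-T\psi(y')$ with $y,y'\in\Theta$, and let $s$ have $n$ spikes. Take $\theta=y$ on a small neighborhood of the spike times. Elsewhere take $\theta$ to be a constant near $y'$, chosen so that $\int\psi(\theta)\,dt=T\psi(y')$.

For this prediction, $\Phi_{s'}(x)=f_\lambda(s')$ for all $s'$ near $s$. By compactness of $[0,T]^n$, the function $s\mapsto\Phi_s(x)$ is defined everywhere, measurable, and integrable. So $\varphi_n$ is finite, nonnegative, and strictly increasing.

Choose $y^*\in\Theta$ above $\Theta'$. For large $n$, the set $n\Theta'+U'$ lies below $ny^*-T\psi(y^*)$. The constant prediction $r(y^*)$ gives $\sum_n\varphi_n(ny^*-T\psi(y^*))=1$. This proves equation 2.2.

Let $\nu$ be finitely supported. Choose a prediction $\lambda$ for which $\theta(t)$ has distribution $\nu$, and put $\lambda_j(t)=\lambda(jt\bmod T)$. On $n$-spike trains,

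$$\mathcal V(\lambda_j,s)=\mathcal V(\lambda,js\bmod T)$$

takes finitely many values, which do not depend on $j$. The indicators of its level sets are rapidly oscillating periodic functions. They converge to their means in the weak-\* topology of $L^\infty([0,T]^n)$.

Hence the probability of $n$ spikes under $f_{\lambda_j}$ converges to the $n$th term of $Z_\varphi(\nu,-T\nu(\psi))$. These probabilities are bounded by the terms of equation 2.2. Dominated convergence gives equation 2.3.

Finally, let $\nu$ have a density and compact support in $\Theta$. Partition an interval containing the support into short cells. Move the mass of each cell to the point where $\psi$ equals its $\nu$-average over that cell. This preserves $\nu(\psi)$, and the resulting measures converge weakly to $\nu$.

For $n\ge1$, a sum of $n$ independent samples from $\nu$ has a density, while $\varphi_n$ has only countably many discontinuities. So each term of equation 2.3 converges. Equation 2.2 allows passage to the limit in the sum. □

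## Appendix B: An Explicit Solution of the Normalization Condition

**Proof of Lemma 3.** The functions $\varphi_n^*$ are real by conjugation symmetry. They and their first derivatives are bounded by $K^{n+1}e^{K|x|}/n!$ for some $K$, so we may sum under the integral.

Write $\equiv$ for congruence modulo $P$ among entire functions of $\kappa$. The quotient is a two-dimensional algebra, and $\oint F/P$ depends only on the class of $F$.

As functions of $\theta$, both $\kappa we^{\kappa\theta}$ and $\chi'(\theta)+\kappa r(\theta)$ solve $Y'\equiv\kappa Y$. For the second function this is equation 2.4. They agree at $\theta=0$, so they are congruent for every $\theta$. In particular,

$$\frac1{2\pi i}\oint\frac{\kappa w\,e^{\kappa u}}{P}\,d\kappa=r(u),\qquad\frac1{2\pi i}\oint\frac{e^{\kappa u}}{P}\,d\kappa=E(u), \tag{B.1}$$

where the second formula follows from the equation and initial conditions defining $E$. Integrating the congruence in $\theta$ gives

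$$w\,(e^{\kappa\theta}-1)\equiv\chi(\theta)+\kappa\psi(\theta).$$

Summing equation 2.5 over $n$ expresses $Z_{\varphi^*}(\nu,v)$ as a contour integral with entire numerator

$$\exp\big\{\kappa v+Tw\,\nu(e^{\kappa\theta}-1)\big\}\equiv e^{T\nu(\chi)}\,e^{\kappa(v+T\nu(\psi))}.$$

The numerator for $H_1^*(y,x)$ is $\kappa w$ times the same expression, with $\nu=\delta_y$ and $v=x$. Equation B.1 gives both formulas. □

## Appendix C: Every Disguise Shares the Explicit Formulas

**Proof of Lemma 4.** In steps 1 to 4 we assume that $r$ and the $\varphi_n$ with $n\ge1$ are smooth. These steps use equation 2.3 only for finitely supported $\nu$. Step 5 removes the smoothness assumption.

*Step 1: Differentiating the normalization condition.* Let $\zeta$ be a test function on $\Theta$. Suppose that $\xi_n(y)=ny+t+\rho(y)$, where $t$ is constant and the derivatives of $\rho$ are bounded independently of $n$ on the support of $\zeta$. For large $n$, integrating by parts $k$ times gives

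$$\Big|\int\zeta(y)\,\varphi_n^{(k)}(\xi_n(y))\,dy\Big|\le K_k\,n^{-k}\sup_{\operatorname{supp}\zeta}|\varphi_n\circ\xi_n| . \tag{C.1}$$

In all the series below, a derivative $\varphi_n^{(k)}$ carries a coefficient of size $O(n^k)$. By equations C.1 and 2.2, these series converge as distributions in $y$, locally uniformly in the other variables, and may be differentiated term by term.

Put $\Delta_hF(x)=F(x+h)-F(x)$. Apply equation 2.3 to

$$\nu=\delta_y+\sum_{i=1}^k\varepsilon_i(\delta_{y+h_i}-\delta_y),\qquad \varepsilon_i\ge0,\quad\sum_i\varepsilon_i\le1,$$

where $y$ and all $y+h_i$ lie in $\Theta$. This gives

$$\sum_n\Big[\big(1+\textstyle\sum_i\varepsilon_i\Delta_{h_i}\big)^n\varphi_n\Big]\Big(ny-T\psi(y)-T\sum_i\varepsilon_i\Delta_{h_i}\psi(y)\Big)=1 .$$

When we differentiate in $\varepsilon_i$, each factor of order $n$ comes with a difference $\Delta_{h_i}$, which is an integral of a derivative. The remaining power of $1+\sum\varepsilon_i\Delta_{h_i}$ is an average of translations. So equation C.1 applies. The argument of $\varphi_0$ has $y$-derivative $-T\nu(r)<0$, so that term too is a distribution in $y$ depending smoothly on the other variables.

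Apply $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_k}$ at $\varepsilon=0$, then $\partial_{h_1}\cdots\partial_{h_k}$, and write $y_i=y+h_i$. Define

$$A_k(y)=\sum_n\varphi_n^{(k)}\big(ny-T\psi(y)\big),\qquad R_k(y,z)=H_k\big(y,z-T\psi(y)\big)\quad(z\in k\Theta).$$

After division by $T^k$, we obtain the following identity on $\Theta^{k+1}$:

$$(-1)^kA_k(y)\prod_{i=1}^kr(y_i)+\sum_{\emptyset\ne S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\big(\partial_z^{k-|S|}R_{|S|}\big)\Big(y,\sum_{i\in S}y_i\Big)\prod_{i\notin S}r(y_i)=0 . \tag{C.2}$$

This step did not use monotonicity of the $\varphi_n$.

*Step 2: The differential equation.* For $k=1$, equation C.2 says

$$R_1(y,z)=A_1(y)\,r(z). \tag{C.3}$$

Test the case $k=2$ against $\zeta(y)$, and write $a_j=\langle A_j,\zeta\rangle$. It says that

$$a_1\big(r'(y_1)r(y_2)+r(y_1)r'(y_2)\big)-a_2\,r(y_1)r(y_2)$$

depends only on $y_1+y_2$. This is a functional equation of sine addition type (Aczél, 1966). Applying $\partial_{y_1}-\partial_{y_2}$ shows that $(a_1r''-a_2r')/r$ is constant.

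If $\zeta\ge0$ is nonzero, strict monotonicity gives $a_1>0$. This proves equation 2.4, whether or not $r$ is an exponential.

Since $r$ is not an exponential, $r$ and $r'$ are linearly independent. It follows that $a_2=pa_1$ for every $\zeta$, that is, $A_2=pA_1$.

Now put $z=y+h$ in equation C.3 and differentiate at $h=0$. This gives $\sum_nn\varphi_n''(ny-T\psi(y))=Tr'A_1$. Therefore

$$A_1'=Tr'A_1-TrA_2=T\chi'A_1,$$

and $A_1=Ce^{T\chi}$ for a constant $C>0$.

*Step 3: Uniqueness on a sequence of strips.* By lemma 3, the sequence $\varphi^*$ has $A_1^*=e^{T\chi}$. For this step and the next, replace $\varphi$ by $\varphi-C\varphi^*$. Equations 2.2, 2.3, and C.2 still hold, and now $A_1=0$. We must show that $H_1=0$ and $H_0=1$.

Equation C.3 gives $R_1=0$. Suppose that $k\ge2$ and $R_1=\dots=R_{k-1}=0$. Then equation C.2 reduces to

$$R_k(y,y_1+\dots+y_k)=(-1)^{k+1}A_k(y)\prod_ir(y_i).$$

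Apply $\partial_{y_1}-\partial_{y_2}$. Since $r'/r$ is not constant, we get $A_k=0$ and then $R_k=0$. By induction, for every $k\ge1$,

$$H_k=0\quad\text{on the open set }\{(y,x):\ y\in\Theta,\ x+T\psi(y)\in k\Theta\}. \tag{C.4}$$

*Step 4: From strips to rectangles.* Let $\Theta'$ be an open interval with compact closure in $\Theta$, and put $X_k'=k\Theta'-T\psi(\Theta')$. We show by downward induction that $H_k=0$ on $\Theta'\times X_k'$ for all $k\ge1$.

On this rectangle, $x+T\psi(y)$ lies within a distance of $k\Theta'$ that is bounded independently of $k$. For large $k$ it therefore lies in $k\Theta$, and equation C.4 applies.

For the inductive step, use the identity

$$\partial_yH_k(y,x)=T\,H_{k+1}(y,x+y). \tag{C.5}$$

If $H_{k+1}$ vanishes on $\Theta'\times X'_{k+1}$, then $H_k$ is independent of $y$ on $\Theta'\times X_k'$. Every $x\in X'_k$ has the form $z-T\psi(y_0)$ with $z\in k\Theta'$ and $y_0\in\Theta'$. By equation C.4, $H_k$ vanishes near $(y_0,x)$. Hence it vanishes on the whole rectangle.

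Exhausting $\Theta$ gives $H_1=0$ on $\Theta\times X_1$. Equation C.5 then gives $\partial_yH_0=0$. Since $H_0(y,v)-\varphi_0(v)$ is continuous, $H_0(y,v)$ is independent of $y$ for every $v\in U$. Choosing $y$ with $v=-T\psi(y)$ shows that $H_0=1$.

*Step 5: Removing smoothness.* Let $\xi,\xi_1,\xi_2,\dots$ be independent, with a common smooth density supported in $[-\eta,\eta]$. On the interval of points $y$ with $[y-\eta,y+\eta]\subset\Theta$, define

$$\tilde r(y)=\mathbb E\,r(y+\xi),\qquad\tilde\psi(y)=\mathbb E\,\psi(y+\xi),$$

and put

$$\tilde\varphi_n(x)=\mathbb E\,\varphi_n(x+\xi_1+\dots+\xi_n).$$

Apply equation 2.3 to the convolution of a finitely supported $\nu$ with the law of $\xi$. This shows that the smoothed functions satisfy the hypotheses of steps 1 and 2. So each $\tilde r$ satisfies a linear relation among $\tilde r'',\tilde r',\tilde r$.

Scale the coefficient vector of this relation to unit length, and let $\eta\to0$ along a subsequence. Then $r$ satisfies, as a distribution, a nontrivial homogeneous equation of order at most two with constant coefficients. Since $r$ is positive and not an exponential, the order is two. Thus $r$ is analytic and solves equation 2.4.

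The functions $\tilde r$ solve the same equation, and they are not exponentials when $\eta$ is small. Steps 2 to 4 give equations 2.6 and 2.7 for the smoothed functions, with $\tilde\chi(y)=\mathbb E\,\chi(y+\xi)$ and constants $\tilde C$.

As $\eta\to0$, we have $\tilde H_0\to H_0$ and $\tilde H_1\to H_1$ as distributions. Indeed, each term converges, and equations 2.2 and C.1 bound the tails uniformly. So $\tilde C$ converges to a limit $C$, and both equations pass to the limit. The limit $C$ is positive because $H_1\ge T^{-1}\varphi_1'$ and $\varphi_1$ is strictly increasing.

Finally, $H_0$ is monotone in each variable and agrees almost everywhere with a continuous function on an open rectangle. Hence equation 2.6 holds at every point. □
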